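# On Detecting Time-Varying Covariate Effects in Stochastic Differential Equations with Subject-Specific Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ independent stochastic differential equations (SDEs) in $\mathbb R^d$ with unit diffusion matrix, each observed continuously over a fixed time interval. Known time-varying covariates multiply the drift, and every subject has its own unknown drift function. We ask how small a covariate effect can be detected when the covariates lie in a compact non-degenerate class and the drifts lie in a compact class of bounded, smooth, non-zero fields.

For $d\le3$ we construct a test that detects effects of order $n^{-1/2}$ uniformly over these classes. It has exactly the nominal size for every $n$ and all bounded measurable drifts. For $d\ge4$, if the class contains a small analytic neighbourhood of a non-zero constant field, every test of constant size is trivial. If, in addition, the covariates are smooth and the drifts are uniformly analytic, the minimax detection rate is $n^{-1/2}(\log\log n)^{1+o(1)}$ for $d=4$. For $d\ge5$ it then exceeds $n^{-1/2}$ by a factor lying between two positive powers of $\log n$. The same thresholds govern Bayesian testing under least favourable priors.

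***Keywords:*** *Exact test; Incidental parameters; Intersection local time; Minimax detection rate; Time-varying covariates.*

## 1 Introduction

Systems of SDEs describe longitudinal data in which many subjects are each followed for a limited time. Differences between subjects are usually represented by a few random effects, as in Delattre, Genon-Catalot and Samson (2013). Maitra and Bhattacharya (2016) included time-varying covariates through the scalar model

$$dX_i(t)=\phi_{i,\xi}(t)\,b_\beta(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad i=1,\dots,n,\tag{1.1}$$

where $\phi_{i,\xi}(t)$ is a linear predictor built from the covariates of subject $i$. They studied the maximum likelihood estimator and the posterior distribution as $n\to\infty$. Große Ruse, Samson and Ditlevsen (2017) treat multivariate systems with covariates. Delattre and Masuda (2025) allow random effects in both coefficients. In all these works the subjects share one drift, up to finitely many parameters.

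A first question in applications is whether the covariates matter. Maitra and Bhattacharya examine it for fifteen stock prices and three economic series. Yet fifteen companies need not share a drift, and an unmodelled drift produces changes over time that can be mistaken for a covariate effect. In this article we therefore replace $b_\beta$ by an unknown vector field $b_i$ on $\mathbb R^d$, one for each subject, and take unit diffusion. This is the incidental parameter problem of Neyman and Scott (1948), with a whole function as the incidental parameter and a single path to inform it.

Let $\rho_n$ be the smallest effect that can be detected uniformly in the drifts. Under the compactness and non-degeneracy conditions (H1) and (H2) below, we prove the following.

- If $d\le3$, then $\rho_n\asymp n^{-1/2}$, as if all the drifts were known. One explicit test attains this rate, and its size is exactly $\alpha$ for every $n$ and all bounded measurable drifts (Theorem 4).

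- If $d\ge4$ and the class of drifts contains an analytic neighbourhood of a non-zero constant, then no test of constant size has power above its size (Theorem 10).

- If, moreover, the drifts are uniformly analytic and the covariates have uniformly Lipschitz derivatives, then for large $n$ (Theorems 5 and 10)

$$\rho_n=\frac{(\log\log n)^{1+o(1)}}{\sqrt n}\quad(d=4),\qquad \frac{(\log n)^{c}}{\sqrt n}\le\rho_n\le \frac{C(\log n)^{d-4}}{\sqrt n}\quad(d\ge5).\tag{1.2}$$

The heuristic is as follows. If a path travels twice from $x$ to $y$, a time-homogeneous law is indifferent to the order of the two trips, whereas a covariate is not. Such trips need two double points, and Brownian double points exist only for $d\le3$ (Dvoretzky, Erdős and Kakutani, 1950). With analytic drifts, approximate double points of precision $\epsilon\approx1/\log n$ can be used instead. In dimension four each has probability of order $1/\log(1/\epsilon)$, which leaves about $n/(\log\log n)^2$ informative subjects. The hardest part of the paper shows that no other method does substantially better.

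The closest earlier work concerns discrete Markov chains. Exchanges of path segments appear in Diaconis and Freedman (1980) and Kandel et al. (1996). Besag and Mondal (2013) and Bugni, Bunting and Ura (2020) base finite-sample tests on rearrangements that preserve transition counts, and Denny and Wright (1978) study the completeness of these counts. Rewiring according to intersection local time is known for Brownian loop soups; see Werner (2016) and Lehmkuehler, Qian and Werner (2024). Chamberlain (2010) gives a dichotomy of a similar spirit for root-$n$ inference in binary panels.

We also use classical ideas on intersection local time (Geman, Horowitz and Rosen, 1984), on intersections in dimension four (Lawler, 1982; Aizenman, 1985), and on forming two priors from a signed measure (Lepski, Nemirovski and Spokoiny, 1999). We know of no earlier detection rates for covariate effects under nonparametric subject-specific drifts.

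Section 2 introduces the model, and Section 3 shows that heterogeneity cannot imitate a covariate effect. Section 4 treats $d\le3$. Sections 5 and 6 give the upper and lower bounds for $d\ge4$. Section 7 gives the Bayesian consequences, and Section 8 concludes.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $\epsilon$ or the individual subject. The dot product is extended bilinearly to $\mathbb C^d$, and $\mathsf n_t$ is the $N(0,tI_d)$ density.

## 2 The SDE set-up

We observe the paths of

$$dX_i(t)=\phi_{i,\xi}(t)\,b_i(X_i(t))\,dt+dW_i(t),\qquad X_i(0)=0,\quad 0\le t\le1,\tag{2.1}$$

where $W_1,\dots,W_n$ are independent standard Wiener processes in $\mathbb R^d$. Known initial values and known constant non-singular diffusion matrices reduce to this form by affine maps. A generic path is written $X_t$.

### 2.1 Covariates and drifts

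Let $\phi_{i,\xi}(t)=1+\xi^Tg_i(t)$ with $|\xi|\le R$. Here $g_i:[0,1]\to\mathbb R^p$ is the known, non-random covariate path of subject $i$, and the intercept is absorbed into $b_i$. We use the following conditions.

**(H1)** The $g_i$ belong to a compact set $\mathfrak G\subset C([0,1],\mathbb R^p)$. For $g\in\mathfrak G$ and $v\ne0$, the function $\psi=v^Tg$ solves no equation $\psi'=a_0+a_1\psi+a_2\psi^2$ on $[0,1]$ with constant coefficients.

**(H2)** The $b_i$ belong to a set $\mathfrak B$ of vector fields that is closed under locally uniform convergence and does not contain the zero field. These fields and their first derivatives are uniformly bounded and uniformly Lipschitz.

Solutions of the equation in (H1) are monotone, so its second part holds whenever no $v^Tg$ is monotone. Some conditions of this kind are needed: a constant covariate is absorbed into $b_i$, and a zero drift cannot be modulated. Under (H2), $\mathfrak B$ is compact for locally uniform convergence.

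The minimax testing risk and the detection rate are

$$\mathcal R_n(\rho)=\inf_{\varphi}\Big\{\sup_{\mathbf b\in\mathfrak B^n}E_{0,\mathbf b}\,\varphi+\sup_{\rho\le|\xi|\le R,\ \mathbf b\in\mathfrak B^n}E_{\xi,\mathbf b}(1-\varphi)\Big\},\qquad \rho_n=\inf\{\rho:\mathcal R_n(\rho)\le\tfrac12\},$$

where $\varphi$ ranges over all randomized tests. For fixed $\mathbf b$, the Kullback–Leibler divergence between $\xi$ and $0$ is at most $Cn|\xi|^2$. Hence $\rho_n\ge cn^{-1/2}$ in every dimension.

### 2.2 Likelihood

Let $\mathbb W$ be Wiener measure, with expectation $E_{\mathbb W}$. For a bounded measurable field $\mu(t,x)$, possibly complex, put

$$\mathcal E(\mu)=\exp\Big(\int_0^1\mu(t,X_t)\cdot dX_t-\frac12\int_0^1(\mu\cdot\mu)(t,X_t)\,dt\Big).$$

For real $\mu$ this is the density of the diffusion with drift $\mu$. The transition density of $\mathcal E(\mu)\mathbb W$ is the usual parametrix series $p_\mu=\sum_{k\ge0}p^{(k)}$, where $p^{(0)}=\mathsf n_{t-s}(y-x)$ and

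$$p^{(k+1)}(s,x;t,y)=\int_s^t\!\!\int p^{(k)}(s,x;u,z)\,\mu(u,z)\cdot\nabla_z\mathsf n_{t-u}(y-z)\,dz\,du.$$

Since $|\nabla\mathsf n_t|\le Ct^{-1/2}\mathsf n_{2t}$, induction gives

$$|p^{(k)}(s,x;t,y)|\le C\,\frac{(C\|\mu\|_\infty\sqrt{t-s})^k}{\Gamma(1+k/2)}\,\mathsf n_{2(t-s)}(y-x).\tag{2.2}$$

Thus $p_\mu$ has a Gaussian upper bound and is continuous for $s<t$. It is also continuous under bounded pointwise convergence of $\mu$, and entire along complex lines in $\mu$.

To treat small and large effects together, define

$$D_{r,\psi,b}=\frac{\mathcal E((1+r\psi)b)-\mathcal E(b)}{r},$$

understood as the derivative when $r=0$. By Cauchy's formula in $r$, this element of $L^2(\mathbb W)$ depends continuously on $(r,\psi,b)$. Its finite-dimensional densities do so too, and they have Gaussian bounds. By a *mixture* we mean $D=\int D_{r,\psi,b}\,G(db)$, where $G$ is a probability measure on $\mathfrak B$, $0\le r\le R$, and $\psi=v^Tg$ with $|v|=1$ and $g\in\mathfrak G$.

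## 3 Separation of covariate effects from heterogeneity

### 3.1 Switch invariance

A *skeleton of order $N$* is a list $\mathbf s=(t_j,x_j)_{j=0}^{5N}$ with $0=t_0<\dots<t_{5N}=1$ and $x_0=0$. Its space-time increments form five consecutive blocks of length $N$. The *switched* skeleton $\bar{\mathbf s}$ is obtained by exchanging the second and fourth blocks. This map is an affine involution, and it interchanges

$$u_1=x_{3N}-x_N\qquad\text{and}\qquad u_2=x_{4N}-x_{2N}.$$

We call $\mathbf s$ *closed* if $u_1=u_2=0$. The switch preserves Lebesgue measure on the closed skeletons.

For $D=\mathcal E(\mu)$ or a mixture, let $q_D(\mathbf s)$ be the density of $(X_{t_1},\dots,X_{t_{5N}})$ under $D\,\mathbb W$. We call $D$ *switch-invariant* if $q_D(\bar{\mathbf s})=q_D(\mathbf s)$ for all closed skeletons.

On a closed skeleton the switch only reorders the transitions. Hence $\mathcal E(b)$ is switch-invariant for every bounded measurable time-homogeneous $b$. We now show, under (H1) and (H2), that no mixture is.

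### 3.2 A short-time expansion

Let $\mu=(1+r\psi)b$, with $r$ complex and bounded. If $\tau=t-s\to0$ and $|y-x|\le C\tau$, then, uniformly in $s,x,r$ and $b\in\mathfrak B$,

$$\frac{p_\mu}{p^{(0)}}(s,x;t,y)=1+\mu(s,x)\cdot(y-x)-\frac\tau2(\mu\cdot\mu+\operatorname{div}\mu)(s,x)+o(\tau).\tag{3.1}$$

Indeed, let $B_u$ be the Brownian bridge from $(s,x)$ to $(t,y)$. Gaussian integration by parts gives

$$\frac{p^{(1)}}{p^{(0)}}=\int_s^tE\Big[\mu(u,B_u)\cdot\frac{y-x}{\tau}-\frac{u-s}{\tau}\operatorname{div}\mu(u,B_u)\Big]du.$$

By Brownian scaling and dominated convergence, $\tau^{-1}p^{(2)}/p^{(0)}$ differs by $o(1)$ from its value for the constant drift $\mu(s,x)$. That value is $-\frac12(\mu\cdot\mu)(s,x)+o(1)$. The remaining terms are $O(\tau^{3/2})$ by (2.2). This proves (3.1).

Now inscribe skeletons of vanishing mesh in a Lipschitz path $\omega$. Multiplying (3.1) along the skeleton shows that $q_{\mathcal E(\mu)}/q_{\mathcal E(0)}\to e^{\ell_\mu(\omega)}$, where

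$$\ell_\mu(\omega)=\int_0^1\mu(t,\omega_t)\cdot\dot\omega_t\,dt-\frac12\int_0^1(\mu\cdot\mu+\operatorname{div}\mu)(t,\omega_t)\,dt$$

is the drift part of the Onsager–Machlup functional. The convergence is uniform in $b$ and $r$, so it also holds for the derivative in $r$.

### 3.3 Verification that mixtures are not switch-invariant

Suppose that a mixture is switch-invariant, and put $\phi=1+r\psi$. By Section 3.2, the quantity

$$\int r^{-1}\big(e^{\ell_{\phi b}(\omega)}-e^{\ell_b(\omega)}\big)\,G(db)\tag{3.2}$$

is unchanged when we exchange two loops of $\omega$ at the origin that occupy disjoint closed subintervals of $(0,1)$.

Since $0\notin\mathfrak B$, there is a polygonal line $\Gamma$ with rational vertices, from $0$ to some $y$, such that $V_0=\int_\Gamma b\cdot dx$ is non-zero with positive $G$-probability. Put

$$V_1=\tfrac12\big(\operatorname{div}b(y)-\operatorname{div}b(0)\big),\qquad V_2=\tfrac12\big(|b(y)|^2-|b(0)|^2\big),\qquad V=(V_0,V_1,V_2).$$

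Divide $[0,1]$ into equal cells, let $A$ be a union of cells, and let $\kappa\in\{0,1\}$. Consider the following path. In each cell of $A$ it runs along $\Gamma$ just after the cell begins, waits at $y$, and runs back just before the cell ends. If $\kappa=1$, it also runs along $\Gamma$ just before time $1$. Otherwise it rests at $0$. As the runs shrink to the ends of the cells, $\ell_{\phi b}$ tends, uniformly in $b$, to

$$\ell_{\phi b}(0)+\kappa\phi(1)V_0-V\cdot\Phi(A),\qquad \Phi(t)=\Big(\phi(t),\int_0^t\phi,\int_0^t\phi^2\Big).\tag{3.3}$$

Here $\ell_{\phi b}(0)$ refers to the constant path, and $\Phi(A)$ is the sum of the increments of $\Phi$ over the cells of $A$.

The contents of any two cells can be exchanged. So the limit of (3.2) depends on $A$ only through its length $|A|$. For $\phi=1$, expression (3.3) itself depends on $A$ only through $|A|$.

*The case $r>0$.* Take $\kappa=0$ and put $L(z)=\int e^{\ell_{\phi b}(0)-V\cdot z}\,dG$. Then $L(\Phi(A))$ depends only on $|A|$.

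Let $I$ and $J$ be non-overlapping intervals of equal length with rational ends. Cut each into $m$ equal pieces $I_j$ and $J_j$, and put $w_j=\Phi(J_j)-\Phi(I_j)\in\mathbb R^3$. The polytope

$$\Big\{\theta\in[0,1]^m:\sum\theta_jw_j=\tfrac12\sum w_j\Big\}$$

has a vertex with at most three non-integer coordinates. Round this vertex, and form $A$ by taking $J_j$ where $\theta_j=1$ and $I_j$ elsewhere. Then $|A|=|I|$, and $\Phi(A)$ is within $3\max_j|w_j|$ of $\frac12(\Phi(I)+\Phi(J))$.

Letting $m\to\infty$, we see that $L$ has the same value at $\Phi(I)$, at $\Phi(J)$ and at their midpoint. Therefore

$$\int e^{\ell_{\phi b}(0)}\big(e^{-V\cdot\Phi(I)/2}-e^{-V\cdot\Phi(J)/2}\big)^2\,dG=0.$$

It follows that $t\mapsto V\cdot\Phi(t)$ is affine for $G$-almost every $b$. Choose such a $b$ with $V_0\ne0$. Then $\phi$, and hence $\psi$, solves an equation excluded by (H1).

*The case $r=0$.* Take $|A|=1/2$. At $\phi=1$ the exponential of (3.3) is $w(b)e^{\kappa V_0}$, where $w>0$ depends on neither $A$ nor $\kappa$. Differentiating (3.3) in $r$ shows that

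$$a_\kappa\,\psi(A)+a_\kappa'\int_A\psi,\qquad\text{where }a_\kappa=\int we^{\kappa V_0}V_0\,dG,$$

is the same for all such $A$, for some constant $a'_\kappa$. Replacing one cell by another, we find that $a_\kappa\psi(t)+a'_\kappa\int_0^t\psi$ has equal increments over all cells of every even partition. It is therefore affine. But

$$a_1-a_0=\int w\,(e^{V_0}-1)V_0\,dG>0,$$

so $a_\kappa\neq0$ for some $\kappa$. This again contradicts (H1), and we have proved the following.

**Proposition 1.** *Under (H1) and (H2), no mixture is switch-invariant.*

### 3.4 Two lemmas for the construction of tests

Fix continuous functions $\chi_l:C([0,1],\mathbb R^p)\to[0,1]$, $l\ge1$, whose integrals determine finite signed measures.

**Lemma 2.** *Assume (H1) and (H2). Let $\mathsf L_1,\mathsf L_2,\dots$ be linear functionals that commute with mixing over $b$, and for which $\mathsf L_k(D_{r,\psi,b})$ is continuous in $(r,\psi,b)$. Suppose that any mixture annihilated by all the $\mathsf L_k$ is switch-invariant. Then there are $k_0$ and $c>0$ such that, for all $n$, $|\xi|\le R$, $b_i\in\mathfrak B$ and $g_i\in\mathfrak G$,*

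$$\max_{k,l\le k_0}\Big|\frac1n\sum_{i=1}^n\chi_l(g_i)\,\mathsf L_k\big(\mathcal E(\phi_{i,\xi}b_i)-\mathcal E(b_i)\big)\Big|\ge c|\xi|.$$

*Proof.* For $r\in[0,R]$, a unit vector $v$ and a probability measure $G$ on $\mathfrak B\times\mathfrak G$, put

$$M_{kl}(r,v,G)=\int\chi_l(g)\,\mathsf L_k(D_{r,v^Tg,b})\,G(db,dg).$$

These are continuous functions on a compact space. Suppose that they all vanish at some point. Then, for almost every $g$, the mixture with respect to $G(db\mid g)$ is annihilated by every $\mathsf L_k$. This contradicts Proposition 1.

By compactness, $\max_{k,l\le k_0}|M_{kl}|\ge c$ for some $k_0$ and $c>0$. Take $\xi=rv$, and let $G$ be the empirical distribution of the pairs $(b_i,g_i)$. ∎

Let $\Delta=\{\mathbf t:0<t_1<t_2<t_3<t_4<1\}$. For a Schwartz function $K$ on $\mathbb R^d$, write $K_\epsilon=\epsilon^{-d}K(\cdot/\epsilon)$. Define $\sigma_d(\epsilon)$ to be $1$ for $d\le3$, $\log(1/\epsilon)$ for $d=4$, and $\epsilon^{4-d}$ for $d\ge5$.

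**Lemma 3.** *Let $\Delta_0\subset\Delta$ be compact and $\epsilon\le1/2$. Uniformly over diffusions whose drift is bounded by a given constant,*

$$E\Big(\int_{\Delta_0}|K_\epsilon(X_{t_3}-X_{t_1})\,K_\epsilon(X_{t_4}-X_{t_2})|\,d\mathbf t\Big)^2\le C\sigma_d(\epsilon)^2.$$

*Proof.* By (2.2) we may assume that $X=\sqrt2\,W$. By a finite covering we may assume that $\Delta_0$ is a product of four disjoint closed intervals.

Write the square as an integral over $(\mathbf t,\mathbf t')$, and put $z_j=X_{t'_j}-X_{t_j}$. The $z_j$ are independent of each other and of the increments over the gaps between the intervals. Given the $z_j$, the pair $(X_{t_3}-X_{t_1},X_{t_4}-X_{t_2})$ therefore has a bounded density. So the expected integrand is at most

$$C\,EL_\epsilon(z_3-z_1)\;EL_\epsilon(z_4-z_2),\qquad L_\epsilon(z)=\int|K_\epsilon(u)K_\epsilon(u+z)|\,du.$$

Since $\|L_\epsilon\|_\infty\le C\epsilon^{-d}$ and $\|L_\epsilon\|_1\le C$, we have

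$$EL_\epsilon(z_3-z_1)\le C(\epsilon^2+|t_1-t_1'|+|t_3-t_3'|)^{-d/2},$$

and similarly for the other factor. Finally, $\int_0^1\!\int_0^1(\epsilon^2+s+t)^{-d/2}\,ds\,dt\le C\sigma_d(\epsilon)$. ∎

## 4 An exact test with root-$n$ power when $d\le3$

### 4.1 Construction of the test

A point $\mathbf t\in\Delta$ cuts a path $\omega$ into five arcs. Exchanging the increments of the second and fourth arcs gives a path $\omega^{\mathbf t}$ with cut times $\bar{\mathbf t}$. The switch $(\omega,\mathbf t)\mapsto(\omega^{\mathbf t},\bar{\mathbf t})$ is a continuous involution that preserves $\mathbb W\otimes d\mathbf t$.

Take $K=\mathsf n_1$ and define

$$\mathcal I^\epsilon_\omega(d\mathbf t)=w(\mathbf t)\,K_\epsilon(\omega_{t_3}-\omega_{t_1})\,K_\epsilon(\omega_{t_4}-\omega_{t_2})\,d\mathbf t.$$

Here $w>0$ is continuous and $w(\bar{\mathbf t})=w(\mathbf t)$. We choose it as a sum of compactly supported non-negative functions, small enough that the $L^2$ bounds from Lemma 3 are summable.

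For continuous $f\ge0$ on the closure of $\Delta$, the moment $E_{\mathbb W}[\mathcal I^\epsilon(f)\mathcal I^{\epsilon'}(f)]$ is an integral of centred Gaussian densities evaluated at $0$. It increases as $\epsilon,\epsilon'\downarrow0$, and it is bounded. Hence $\mathcal I^\epsilon(f)$ converges in $L^2(\mathbb W)$. Along a fixed subsequence, $\mathcal I^\epsilon_\omega$ converges weakly, for almost every $\omega$, to a finite measure $\mathcal I_\omega$ on $\Delta$. Let $a(\omega)$ be its mass.

The measure $M(d\omega,d\mathbf t)=\mathbb W(d\omega)\,\mathcal I_\omega(d\mathbf t)$ is a weak limit of measures preserved by the switch, so it is preserved too. In particular, $a(\omega^{\mathbf t})$ is well defined $M$-almost everywhere.

Fix functions $f_k$ of the path, with values in $[0,1]$, whose span is dense in $L^2(\mathbb W)$.

**Algorithm 1 (the switching test).**

1. Independently for each $i$, draw $\mathbf t$ from $\mathcal I_{X_i}/a(X_i)$. Set $X_i^*=X_i^{\mathbf t}$ with probability $a(X_i)/(a(X_i)+a(X_i^{\mathbf t}))$, which is Barker's acceptance rule. Otherwise, or if $a(X_i)=0$, set $X_i^*=X_i$.

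2. Compute
$$T_n=\sup_{k,l\ge1}\frac1{kl\sqrt n}\Big|\sum_{i=1}^n\chi_l(g_i)\big(f_k(X_i)-f_k(X_i^*)\big)\Big|.$$

3. Compare $T_n$ with its $2^n$ values under all interchanges of the $X_i$ with the $X_i^*$. Reject if it lies in the upper fraction $\alpha$, randomizing at the boundary.

### 4.2 Verification of size and power

Let $D$ be $\mathcal E(\mu)$ or a mixture. We first show that

$$D\text{ is switch-invariant}\iff\text{the switch preserves }D(\omega)M(d\omega,d\mathbf t).\tag{4.1}$$

Given $(\omega,\mathbf t)$, add $N-1$ independent uniform times in each of the five arcs, and record the resulting skeleton. This sampling commutes with the switch.

For bounded continuous $F(\omega,\mathbf t)$, the variables $\int F\,d\mathcal I^\epsilon$ converge almost surely and are bounded in $L^2(\mathbb W)$. Since $D\in L^2(\mathbb W)$, we may pass to the limit in their expectations against $D$. Because $q_D$ is continuous, the distribution of the sampled skeleton under $DM$ is carried by the closed skeletons. Its density there is $q_D$ times a positive function of the times that the switch preserves.

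This gives the implication from right to left. The converse follows on letting $N\to\infty$, because the sampled polygons converge to $\omega$.

*Size.* Off the diagonal, the law of $(X,X^*)$ under $D\,\mathbb W$ is the image of

$$\frac{D(\omega)\,M(d\omega,d\mathbf t)}{a(\omega)+a(\omega^{\mathbf t})}\tag{4.2}$$

under $(\omega,\mathbf t)\mapsto(\omega,\omega^{\mathbf t})$. By (4.1), the pair $(X,X^*)$ is exchangeable when $D=\mathcal E(b)$ with $b$ bounded and measurable. The same holds for every locally bounded measurable $b$ without explosion, since the laws with truncated drifts converge in total variation.

Thus, if $\xi=0$, the $2^n$ interchanges are equally likely given the unordered pairs. The test rejects with probability exactly $\alpha$.

*Power.* Put $\mathsf L_k(D)=E_{\mathbb W}[D(X)(f_k(X)-f_k(X^*))]$, so that $\mathsf L_k(\mathcal E(b))=0$. Suppose that a mixture $D$ is annihilated by every $\mathsf L_k$. By density we may replace $f_k$ by $D$. Exchangeability under $\mathbb W$ then gives

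$$E_{\mathbb W}(D(X)-D(X^*))^2=0.$$

By (4.2) with density $1$, we get $D(\omega)=D(\omega^{\mathbf t})$ for $M$-almost all $(\omega,\mathbf t)$. By (4.1), $D$ is switch-invariant. So Lemma 2 applies.

By Hoeffding's inequality, the fraction of interchanges giving a statistic above $t$ is at most $2\sum_{k,l}e^{-k^2l^2t^2/2}$. Hence there is a constant $t_\alpha$ such that the test rejects whenever $T_n>t_\alpha$. Lemma 2 and a second use of Hoeffding's inequality give

$$P_{\xi,\mathbf b}(T_n\le t_\alpha)\le\exp\big\{-\tfrac12(c\sqrt n|\xi|-k_0^2t_\alpha)_+^2\big\}.$$

We have obtained the following theorem.

**Theorem 4.** *Let $d\le3$ and $0<\alpha<1$.*

*(i) If $\xi=0$, the switching test rejects with probability exactly $\alpha$. This holds for every $n$, all continuous covariates, and all locally bounded measurable drifts without explosion.*

*(ii) Under (H1) and (H2), its power is at least $1-Ce^{-cn|\xi|^2}$ for all $n$, $|\xi|\le R$ and $\mathbf b\in\mathfrak B^n$. Consequently $\rho_n\asymp n^{-1/2}$.*

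## 5 Upper bounds on the detection rate when $d\ge4$

### 5.1 Assumption

Fix $r_0>0$. For a field that extends holomorphically to $\{x\in\mathbb C^d:|\operatorname{Im}x|<r_0\}$, let $\|b\|_{\rm an}$ be its supremum there.

**(H3)** $\sup_{b\in\mathfrak B}\|b\|_{\rm an}<\infty$.

### 5.2 Verification of the upper bound

Consider functions of a skeleton of the form $f(\mathbf s)=f_0(\mathbf s)-f_0(\bar{\mathbf s})$, where

$$f_0(\mathbf s)=w(t_1,\dots,t_{5N-1})\cos\Big(\vartheta+\sum_j\kappa_j\cdot x_j\Big)$$

and $w$ is continuous with compact support in the open simplex of times. Let $\mathsf L_f(D)$ be the integral of $fq_D$ over the closed skeletons.

By uniqueness of Fourier transforms, there is a countable family of such $f$, of all orders $N$, for which the $\mathsf L_f(D)$ all vanish exactly when $D$ is switch-invariant. Thus $\mathsf L_f(\mathcal E(b))=0$, and Lemma 2 applies.

Choose a real even Schwartz function $K$ whose Fourier transform equals $1$ on the unit ball. Define

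$$U_f=\int f(\mathbf s)\,K_\epsilon(u_1)K_\epsilon(u_2)\,dt_1\cdots dt_{5N-1},\qquad \mathbf s=(t_j,X_{t_j})_j.$$

By Lemma 3, $EU_f^2\le C\sigma_d(\epsilon)^2$.

To bound the bias, let $\mu=\phi_{i,\xi}b_i$. For times in a compact part of the simplex and every $\kappa=(\kappa_j)$, we claim that

$$\big|E_{\mathbb W}\big[\mathcal E(\mu)\,e^{\mathrm i\sum\kappa_j\cdot X_{t_j}}\big]\big|\le Ce^{-r_0|\kappa|/2}.\tag{5.1}$$

For $\kappa\ne0$, let $h$ be piecewise linear with $h_0=0$ and $h_{t_j}=r_0\kappa_j/(2|\kappa|)$. For real $z$, the Cameron–Martin formula rewrites the expectation as

$$E_{\mathbb W}\Big[\mathcal E(\mu)(X+zh)\;e^{\mathrm i\sum\kappa_j\cdot(X_{t_j}+zh_{t_j})}\;e^{-z\int\dot h\cdot dX-\frac{z^2}2\int|\dot h|^2}\Big].$$

By (H3) this is holomorphic for $|\operatorname{Im}z|<2$, hence constant there. At $z=\mathrm i$, the middle factor has modulus $e^{-r_0|\kappa|/2}$ and the other two are bounded in $L^2$. This proves (5.1).

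Let $F(u_1,u_2)$ be the integral of $fq_{\mathcal E(\mu)}$ over all the other coordinates of the skeleton. Then

$$EU_f=\int F(u_1,u_2)K_\epsilon(u_1)K_\epsilon(u_2)\,du_1du_2,\qquad F(0)=\mathsf L_f(\mathcal E(\mu)).$$

By (5.1) the Fourier transform of $F$ decays exponentially. Hence $|EU_f-F(0)|\le Ce^{-c/\epsilon}$, which is at most $C/n$ for $\epsilon=c/\log n$.

For the finitely many pairs $(f,l)$ supplied by Lemma 2, form the averages $n^{-1}\sum_i\chi_l(g_i)U_f(X_i)$. Each estimates the corresponding quantity in that lemma with mean squared error at most $C\sigma_d(\epsilon)^2/n$. Reject when one of them exceeds $c\rho/2$ in modulus, with $c$ as in Lemma 2. Chebyshev's inequality gives the following result.

**Theorem 5.** *Assume (H1)–(H3). Put $a_n=\log\log n$ if $d=4$, and $a_n=(\log n)^{d-4}$ if $d\ge5$. Then $\mathcal R_n(\rho)\le Ca_n^2/(n\rho^2)$ for large $n$. In particular, $\rho_n\le Ca_n/\sqrt n$.*

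## 6 Lower bounds on the detection rate when $d\ge4$

### 6.1 Assumptions and notation

Call a vector field $h$ *admissible* if it is a real trigonometric polynomial, with arbitrary real frequencies, and $\|h\|_{\rm an}\le\eta_0$. The constant $\eta_0>0$ is fixed and may be arbitrarily small.

**(H4)** There is a constant vector $\beta\neq0$ such that $\beta+h\in\mathfrak B$ for every admissible $h$.

**(H5)** The $g_i$ and their first derivatives are uniformly bounded and uniformly Lipschitz.

Let $P$ be the law of Brownian motion with drift $\beta$, and let $\|\cdot\|$ be the norm of $L^2(P)$. Put $W_t=X_t-\beta t$ and

$$Z(h)=\exp\Big(\int_0^1h(X_t)\cdot dW_t-\frac12\int_0^1(h\cdot h)(X_t)\,dt\Big).$$

For real $h$, this is the density with respect to $P$ of the diffusion with drift $\beta+h$. We shall approximate the score for $\xi$ by a signed mixture of these densities, with control of its total variation.

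After a rotation, we may assume that $|k\cdot\beta|\ge c|k|^{-d}$ for all non-zero $k\in\mathbb Z^d$. Indeed, the directions that violate this for a given $k$ have measure $O(c|k|^{-d-1})$, and these measures are summable.

Let $\epsilon$ be small and $\varsigma=\epsilon^{2d+8}$. For $k\in\epsilon\mathbb Z^d$, put

$$\mathsf e_k(x)=e^{\mathrm ik\cdot x},\qquad A_k=\int_0^1\mathsf e_k(X_t)\,dt,\qquad J_k=\int_0^1\mathsf e_k(X_t)\,dW_t.$$

Let $Y$ be the vector of the real and imaginary parts of all $A_k$ and $J_k$ with $|k|\le1/\varsigma$. Its dimension is $q\le\epsilon^{-C}$.

Section 6.2 shows that polynomials in $Y$ are nearly signed mixtures. Sections 6.3 and 6.4 show that $Y$ nearly determines the score.

### 6.2 Polynomials as signed mixtures

**Lemma 6.** *For every $C_1$ there is $C_2$ such that the following holds for small $\epsilon$. Let $\Pi$ be a real polynomial of degree at most $\epsilon^{-C_1}$ whose coefficients have absolute sum at most $\exp(\epsilon^{-C_1})$. Then there is a signed measure $\nu$ on admissible fields, of total variation $|\nu|\le\exp(\epsilon^{-C_2})$, such that*

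$$\Big\|\Pi(Y)-\int Z(h)\,\nu(dh)\Big\|\le\epsilon.$$

*Proof.* Let $B$ be a large power of $1/\epsilon$. A *term of degree $m$* is $\mathsf e_\kappa(X_1)$ times a product of $m$ factors, the $j$th being $A_{k_j}$ or a coordinate of $J_{k_j}$. We require that $\kappa,k_j\in\epsilon\mathbb Z^d$, that $|\kappa|+\sum|k_j|\le B$, and that $m\le B$. Then $\Pi(Y)$ is a combination of terms with coefficient sum at most $\exp(\epsilon^{-C_1})$.

Let $\mathcal T$ be the set of complex trigonometric fields with frequencies at most $B$ and coefficient sum at most $2B$. We first show that every term of degree at most $m$ equals $\int_{\mathcal T}Z\,d\nu$ for a complex measure with $|\nu|\le\Theta_m$, where

$$\Theta_0=1,\qquad\Theta_m=\epsilon^{-Cm}(1+\Theta_{m-1}).\tag{6.1}$$

For $m=0$, use $\mathsf e_\kappa(X_1)=e^{\mathrm i\kappa\cdot\beta-|\kappa|^2/2}Z(\mathrm i\kappa)$. For the induction step, put $M_k=J_k-\mathrm i\kappa A_k$. Itô's formula gives

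$$\mathsf e_k(X_1)-1=\mathrm ik\cdot M_k+\big(\mathrm ik\cdot\beta-\tfrac12|k|^2-k\cdot\kappa\big)A_k.$$

For $0<|k|\le B$, the coefficient of $A_k$ has modulus at least $|k\cdot\beta|\ge\epsilon^C$. Also $A_0=1$. So $A_k$ and the coordinates of $J_k$ are combinations of $1$, $\mathsf e_k(X_1)$ and the coordinates of $M_k$, with coefficients at most $\epsilon^{-C}$.

Substitute these expressions into the term and expand. Products with fewer than $m$ factors $M$ are combinations of terms of lower degree, since the total frequency does not increase. The remaining products have the form $\mathsf e_\kappa(X_1)\prod_jv_j\cdot M_{k_j}$, with coordinate vectors $v_j$. Now

$$Z\Big(\mathrm i\kappa+\sum_jz_jv_j\mathsf e_{k_j}\Big)=Z(\mathrm i\kappa)\exp\Big(\sum_jz_j\,v_j\cdot M_{k_j}-\frac12\sum_{j,l}z_jz_l\,(v_j\cdot v_l)A_{k_j+k_l}\Big).$$

By Cauchy's formula on $|z_1|=\dots=|z_m|=1$, the coefficient of $z_1\cdots z_m$ is $\int_{\mathcal T}Z\,d\nu$ with $|\nu|\le1$. On the right, it is $Z(\mathrm i\kappa)$ times the sum of $\prod_jv_j\cdot M_{k_j}$ and at most $m!$ products with fewer factors. This proves (6.1). Consequently, $\Pi(Y)=\int_{\mathcal T}Z\,d\nu$ with $|\nu|\le\exp(\epsilon^{-C})$.

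It remains to replace each $h=h_1+\mathrm ih_2\in\mathcal T$, with $h_1$ and $h_2$ real, by admissible fields. The function $F(z)=Z(zh_2-z^2h_1)$ is entire with values in $L^2(P)$. It satisfies $F(\mathrm i)=Z(h)$, and $\|F(z)\|\le e^{CB^2}$ for $|z|\le5$. Its argument is admissible when $0\le z\le z_*=\eta_0e^{-r_0B}/(4B)$.

Interpolate $F$ at the points $jz_*/N$, $0\le j\le N$, and evaluate the interpolant at $\mathrm i$. Hermite's remainder formula on $|z|=5$ bounds the error by $2^{-N}e^{CB^2}$. The Lagrange weights have absolute sum at most $(N+1)(2N/z_*)^N$. Take $N$ to be a sufficiently large power of $1/\epsilon$, and keep the real part of the resulting measure. ∎

### 6.3 Approximate double points

Fix $0<\gamma<1/2$ and define

$$\lambda=\log(1/\epsilon)\ \text{ if }d=4,\qquad\lambda=\epsilon^{-1/d}\ \text{ if }d\ge5,\qquad\Lambda=\lambda^{\gamma/8}.$$

Below, $\delta$ ranges over the numbers $2^{-j}$ in $[1/\lambda,1]$.

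A *$\delta$-contact* of a path is a pair $t<t'$ with $t'-t\ge2\delta$ and $|X_t-X_{t'}|\le10\epsilon$. The path has *at most one $\delta$-loop* if all its $\delta$-contacts lie in a set $I_1\times I_2$, where $I_1$ and $I_2$ are closed intervals of length at most $2\delta$.

We call a path *regular* if both it and its reversal $X_1-X_{1-t}$ satisfy the following for all $\delta$.

- **(R1)** The oscillation is at most $\epsilon$, $\epsilon^{1/3}$ and $\Lambda\sqrt\delta$ on time intervals of length $\epsilon^{5/2}$, $\epsilon$ and $\delta$, respectively.
- **(R2)** The oscillation exceeds $\Lambda^2\sqrt\delta$ on every time interval of length $\Lambda^5\delta$.
- **(R3)** $\int_t^{t+\epsilon}(|X_s-X_t|+10\epsilon)^{2-d}\,ds\ge c_0\lambda^{d/2-1}$ for all $t\le1-\epsilon$, where $c_0$ is a small constant.
- **(R4)** $\int_0^ae^{-|X_s-X_a|^2/(10\delta)}\,ds\le\Lambda\delta$ for all multiples $a\le1$ of $\delta/2$.

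**Lemma 7.** *Under $P$, the path is regular with probability at least $1-C\lambda^{-4}$. For each $\delta$, the probability that it is regular and has more than one $\delta$-loop is at most $C\Lambda^2/(\delta\lambda)^2$.*

*Proof.* The reversal also has law $P$. Conditions (R1) and (R2) follow from the Gaussian tail bound, the Brownian small-ball bound and union bounds. Their failure probability is smaller than any power of $1/\lambda$.

For (R4), observe that

$$\sup_xE\int_0^1e^{-|x+X_s|^2/(10\delta)}\,ds\le C\int_0^1\min\{1,(\delta/s)^{d/2}\}\,ds\le C\delta.$$

Reverse time at $a$. By the Markov property, the $m$th moment of the integral in (R4) is then at most $m!\,(C\delta)^m$. So it exceeds $\Lambda\delta$ with probability at most $2e^{-c\Lambda}$.

For $d\ge5$, (R1) implies (R3), because the integral is at least $\epsilon^{5/2}(11\epsilon)^{2-d}\ge c\lambda^{d/2}$. For $d=4$, the Cauchy–Schwarz inequality gives

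$$\lambda^2\le\int_{\epsilon^2}^{\epsilon}\frac{ds}{(|X_s|+11\epsilon)^2}\cdot\int_{\epsilon^2}^{\epsilon}\frac{(|X_s|+11\epsilon)^2}{s^2}\,ds.$$

The variable $(\int_{\epsilon^2}^\epsilon|W_s|^2s^{-2}ds)^{1/2}$ has mean at most $2\sqrt\lambda$. By Hardy's inequality it is $2$-Lipschitz in the Cameron–Martin norm. By Gaussian concentration it exceeds $10\sqrt\lambda$ with probability at most $\epsilon^8$. Outside this event, the first integral is at least $c\lambda$. Apply this from each point of a time grid of mesh $\epsilon^{5/2}$, and use (R1), to obtain (R3).

For the second assertion, call the block $[j\delta,(j+1)\delta]$, $j\ge1$, *late* if the path comes within $10\epsilon$ of $X[0,(j-1)\delta]$ during that block. Let $\tau$ be the first time in the block at which it does so. Put $a=(j-\frac12)\delta$. Condition on a past up to time $a$ that is consistent with (R1), (R3) and (R4).

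Let $p_t$ be the density of $X_t$, and put $\mathcal G(x)=\int_0^\delta p_t(x)\,dt$. Then $\mathcal G(x)\ge c|x|^{2-d}$ for $|x|\le\sqrt\delta$. If the block is late, (R1) and (R3) therefore give

$$\int_0^a\mathcal G(X_s-X_\tau)\,ds\ge c\lambda^{d/2-1}.$$

Continue the process beyond time $1$. Since $[\tau,\tau+\delta]\subset[j\delta,(j+2)\delta]$, the strong Markov property gives

$$E[\mathcal G(y-X_\tau);\text{ late}\mid\mathcal F_a]\le\int_{\delta/2}^{5\delta/2}p_t(y-X_a)\,dt\le C\delta^{1-d/2}e^{-|y-X_a|^2/(10\delta)}.$$

This holds first for almost every $y$, and then for every $y$ by lower semicontinuity. Put $y=X_s$, integrate over $s\le a$, and use (R4). We obtain

$$P(\text{late}\mid\mathcal F_a)\le C\Lambda\,\delta^{2-d/2}\lambda^{1-d/2}\le C\Lambda/\lambda.$$

Conditioning twice, we see that the probability that the path is regular and two given non-adjacent blocks are late is at most $(C\Lambda/\lambda)^2$. There are at most $\delta^{-2}$ such pairs.

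The later time of every $\delta$-contact lies in a late block. So, outside an event of the stated probability, these times lie in one interval $I_2$. The same argument for the reversal gives $I_1$. ∎

### 6.4 Recovery of the time parametrization

Call $S$ a *smooth functional* if it is a Lipschitz function of $X_1$ and of finitely many integrals $\int_0^1f(t)X_t\,dt$ with Lipschitz $f$. The estimates below are uniform when the number of integrals, the Lipschitz norms and $S(0)$ are bounded.

**Lemma 8.** *Let $X$ and $X'$ both have law $P$. Suppose that $E|Y_j(X)-Y_j(X')|\le C\varsigma$ for every coordinate $j$. Then, for every smooth functional $S$,*

$$E(S(X)-S(X'))^2=o(\lambda^{-2+2\gamma})\qquad\text{as }\epsilon\to0.$$

*Proof. Step 1: consequences of the hypothesis.* Put

$$\mathsf D=\sum_{k\in\epsilon\mathbb Z^d}(1+|k|)^{-d-1}\big(|A_k-A_k'|+|J_k-J'_k|\big).$$

Splitting the sum at $|k|=1/\varsigma$ gives $E\mathsf D\le C\epsilon^{-d}\varsigma$. Let $\Omega_0$ be the event that both paths are regular and $\mathsf D\le\epsilon^{d+7}$. Its probability is at least $1-C\lambda^{-4}$. On $\Omega_0$, both paths stay in the ball of radius $\Lambda$, and $|X_1-X_1'|=|J_0-J_0'|\le\epsilon$.

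A *cutoff* of a compact set is a smooth function with values in $[0,1]$ that equals $1$ on the set, vanishes outside its $\epsilon$-neighbourhood, and has $j$th derivatives of size $O(\epsilon^{-j})$. We take cutoffs to be mollified indicators of finite unions of cubes from a fixed fine grid. There are only countably many, so the identities for stochastic integrals below hold for all of them simultaneously, almost surely.

A function $f$ supported in $(-\pi/\epsilon,\pi/\epsilon)^d$ has Fourier coefficients at most $C\|f\|_{C^{d+1}}(1+|k|)^{-d-1}$. On $\Omega_0$, its $dt$-integrals and its $dW$-integrals along the two paths therefore differ by at most $C\|f\|_{C^{d+1}}\mathsf D$. This has two consequences.

**(a)** For every closed $F\subset[0,1]$,
$$|F|\le|\{s:\operatorname{dist}(X_s',X(F))\le\epsilon\}|+\epsilon^3.$$
The same holds with the paths interchanged.

**(b)** If $\chi$ and $\zeta$ are cutoffs of subsets of the ball of radius $\Lambda+1$, the Stratonovich integrals of $\chi\nabla\zeta$ along the two paths differ by at most $\epsilon^3$.

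For (b), we write the integral of a field $H$ as $\int H\cdot dW+\int(H\cdot\beta+\frac12\operatorname{div}H)\,dt$.

Write $t\sim s$ if $|X_t-X_s'|\le2\epsilon$. By (a) and (R1), every $t$ is related to some $s$, and conversely.

In Steps 2–4 we work on $\Omega_0$ and assume that both paths have at most one $\delta$-loop. Let $I=I_1\cup I_2$ be the corresponding set of times for $X$, and let $I'$ be that for $X'$. If a path has no contact, take its two intervals equal. Put $\delta'=\Lambda^5\delta$.

*Step 2: nearby times correspond to nearby times.* We claim that

$$t\sim s,\quad u\sim v,\quad|t-u|\le24\delta\quad\Longrightarrow\quad|v-s|\le\delta'\ \text{ or }\ \operatorname{dist}(v,I')\le\delta'.\tag{6.2}$$

Move from $u$ to $t$ in steps of length at most $\epsilon^{5/2}$, and choose related times $v=v_0,v_1,\dots,v_m=s$. Consecutive points $X'_{v_j}$ are within $5\epsilon$ of each other. So $|v_{j+1}-v_j|<2\delta$ unless $v_j\in I'$.

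If (6.2) fails, the sequence leaves $[v-\delta',v+\delta']$ by steps shorter than $2\delta$. It is then $2\delta$-dense in an interval of length $\delta'$. All the points $X'_{v_j}$ lie within $2\epsilon+24\Lambda\sqrt\delta$ of $X_u$. By (R1), the oscillation of $X'$ on that interval is at most $C\Lambda\sqrt\delta$. This contradicts (R2).

*Step 3: the loop is traversed in the same direction.* Take a fixed grid $0=s_0<\dots<s_N=1$ of mesh at most $\epsilon^{5/2}$. Choose $\tau_k\sim s_k$, with $\tau_0=0$ and $\tau_N=1$. As in Step 2, each step of $(\tau_k)$ is either shorter than $2\delta$ or a *jump* between $I_1$ and $I_2$. We construct times $t_k$ such that

$$t_0=0,\qquad t_N=1,\qquad|t_{k+1}-t_k|\le24\delta,\qquad t_k=\tau_k\ \text{ unless }t_k\in I.\tag{6.3}$$

If $\operatorname{dist}(I_1,I_2)\le20\delta$, take $t_k=\tau_k$. Otherwise let $a$ be the midpoint of the gap between $I_1$ and $I_2$. Let $\zeta$ be a cutoff of the $4\epsilon$-neighbourhood of $X[a+\delta,a+9\delta]$. Let $\chi$ be a cutoff of the $4\epsilon$-neighbourhood of $X[a-4\delta,a+4\delta]$.

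No contact involves a time within $9\delta$ of $a$. Hence $\zeta=0$ within $4\epsilon$ of $X[a-9\delta,a-\delta]$, and $\chi=0$ within $4\epsilon$ of $X_t$ whenever $|t-a|\ge6\delta$. Define

$$\theta_k=\begin{cases}0,&\tau_k\le a-\delta,\\ \zeta(X'_{s_k}),&|\tau_k-a|<\delta,\\ 1,&\tau_k\ge a+\delta.\end{cases}$$

Then $\theta_k=\zeta(X'_{s_k})$ whenever $|\tau_k-a|\le9\delta$.

The arc $X'[s_k,s_{k+1}]$ lies within $3\epsilon$ of $X_{\tau_k}$. Consider the integral of $\chi\nabla\zeta$ along this arc.

- If $|\tau_k-a|\le4\delta$, then $\chi=1$ near the arc and the step is short. The integral equals $\theta_{k+1}-\theta_k$.
- If $|\tau_k-a|>4\delta$, then $\chi\nabla\zeta=0$ near the arc. Here $\theta_{k+1}-\theta_k$ is $0$ for a short step, $1$ for a jump from $I_1$ to $I_2$, and $-1$ for the opposite jump.

Let $n_k$ be the number of jumps from $I_1$ to $I_2$, minus the number of opposite jumps, up to index $k$. Summing over the arcs, we find that the integral along $X'$ is $1-n_N$. The same calculation for $X$, with $\tau_k=s_k$, gives $1$. By (b), $n_N=0$.

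Now let $t_k=\tau_k$ when $n_k=0$. Let $t_k$ be a fixed point of $I_1$ when $n_k>0$, and a fixed point of $I_2$ when $n_k<0$. The count passes between $0$ and $1$ only when $\tau$ leaves or enters $I_1$, and between $0$ and $-1$ only when it leaves or enters $I_2$. So (6.3) holds.

*Step 4: the two clocks agree.* Fix $k$ and let $F=\{u\le t_k:\operatorname{dist}(u,I)\ge25\delta\}$. Each $u\in F$ is within $24\delta$ of some $t_j$ with $j\le k$. This $t_j$ is not in $I$, so $t_j\sim s_j$.

By (6.2), every $v$ related to $u$ satisfies $v\le s_k+\delta'$ or $\operatorname{dist}(v,I')\le\delta'$. Since $|F|\ge t_k-C\delta$, property (a) gives $t_k\le s_k+C\delta'$. The same argument for $u\ge t_k$ gives $1-t_k\le1-s_k+C\delta'$. Hence

$$|t_k-s_k|\le C\delta'.$$

Suppose now that $|X_t-X'_s|\le\epsilon$ and $\operatorname{dist}(s,I)>(C+1)\delta'$. Let $s_k$ be the grid point nearest to $s$. Then $t_k\notin I$, so $t_k=\tau_k$ and $|X_t-X_{t_k}|\le4\epsilon$. This forces $|t-t_k|<2\delta$, and therefore $|t-s|\le C\delta'$.

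We use Theorem 11 of Strassen (1965) in the following form. If a closed relation on $[0,1]^2$ maps every closed set $F$ to a set of measure at least $|F|-\eta$, then some probability measure with uniform marginals gives the relation mass at least $1-\eta$. By (a), there is such a measure $\pi$ for the relation $|X_t-X'_s|\le\epsilon$, with $\eta=\epsilon^3$.

The preceding paragraphs give $\int|t-s|\,d\pi\le C\delta'$. For Lipschitz $f$, it follows that

$$\Big|\int_0^1f(t)(X_t-X'_t)\,dt\Big|\le\int|f(t)X_t-f(s)X'_s|\,d\pi\le C\Lambda\delta'.$$

Thus $|S(X)-S(X')|\le C\Lambda^6\delta$.

*Step 5: summation over scales.* By Steps 2–4 and Lemma 7, for every $\delta$,

$$\Pr\big(\Omega_0,\ |S(X)-S(X')|>C\Lambda^6\delta\big)\le C\Lambda^2/(\delta\lambda)^2.$$

On $\Omega_0$ the difference never exceeds $C\Lambda$. Summing over the dyadic scales bounds the contribution of $\Omega_0$ by $C\Lambda^{14}\lambda^{-2}\log\lambda$. By the Cauchy–Schwarz inequality, the complement contributes at most $C\lambda^{-2}$. Both bounds are $o(\lambda^{-2+2\gamma})$. ∎

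### 6.5 Approximation of smooth functionals

**Lemma 9.** *For every smooth functional $S$ and all small $\epsilon$, there is a signed measure $\nu$ on admissible fields such that*

$$|\nu|\le\exp(\epsilon^{-C})\qquad\text{and}\qquad\Big\|S-\int Z(h)\,\nu(dh)\Big\|\le\lambda^{-1+\gamma}.$$

*Proof.* Let $\bar S$ be $S$ truncated at $\pm1/\epsilon$, so that $\|S-\bar S\|\le C\epsilon$. Let $U\in\mathbb R^q$ be independent of $X$, with independent coordinates of density proportional to $(\sin x/x)^4$. Define

$$\tilde Y=Y+\varsigma U,\qquad F(y)=E[\bar S\mid\tilde Y=y],\qquad\Psi(y)=EF(y+\varsigma U).$$

Let $X'$ be a conditionally independent copy of $X$ given $\tilde Y$. The pair $(X,X')$ satisfies the hypothesis of Lemma 8. By Jensen's inequality,

$$\|\bar S-\Psi(Y)\|^2\le E(\bar S-F(\tilde Y))^2=\tfrac12E(\bar S(X)-\bar S(X'))^2=o(\lambda^{-2+2\gamma}).$$

The function $\Psi$ is bounded by $1/\epsilon$, and its spectrum lies in $[-4/\varsigma,4/\varsigma]^q$. By Bernstein's inequality, its partial derivatives of order $m$ are at most $\epsilon^{-1}(4/\varsigma)^m$.

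Let $\Pi$ be its Taylor polynomial of degree $N-1$ at the origin. The coefficients of $\Pi$ have absolute sum at most $\epsilon^{-1}e^{4q/\varsigma}$. Each coordinate of $Y$ has $L^{2N}$ norm at most $C\sqrt N$. Hence

$$\|\Psi(Y)-\Pi(Y)\|\le\epsilon^{-1}\frac{(Cq\sqrt N/\varsigma)^N}{N!}\le\epsilon$$

when $N$ is a sufficiently large power of $1/\epsilon$. Lemma 6 completes the proof. ∎

### 6.6 Verification of the lower bound

*Tests of constant size.* Smooth functionals are dense in $L^2(P)$. By Lemma 9, so is the span of the $Z(h)$ with $h$ admissible. Products of these densities therefore span a dense subspace of $L^2(P^{\otimes n})$. Under (H4), if $E_{0,\mathbf b}\varphi=\alpha$ for all $\mathbf b\in\mathfrak B^n$, then $\varphi-\alpha$ is orthogonal to that subspace. So $\varphi=\alpha$ almost everywhere.

*Least favourable priors.* Take $\xi=(\theta,0,\dots,0)$, and let $\psi_i$ be the first coordinate of $g_i$. At $b_i=\beta$, the score for $\theta$ at $0$ is

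$$S_i=\int_0^1\psi_i\,\beta\cdot dW=\psi_i(1)\,\beta\cdot X_1-\int_0^1\psi_i'(t)\,\beta\cdot X_t\,dt-|\beta|^2\int_0^1\psi_i.$$

By (H5) this is a smooth functional, uniformly in $i$.

Apply Lemma 9 with $\epsilon=(\frac18\log n)^{-1/C}$. This gives measures $\nu_i=\nu_i^+-\nu_i^-$ with $|\nu_i|\le n^{1/8}$. Since $S_i$ has mean zero, centring can only reduce the error, so

$$\Big\|S_i-\int(Z(h)-1)\,\nu_i(dh)\Big\|\le\lambda^{-1+\gamma}.$$

Put $\theta=n^{-1/2}\lambda^{1-2\gamma}$. Let $b_i=\beta+h_i$, where the $h_i$ are drawn independently from

$$(1-\theta|\nu_i^\pm|)\,\delta_0+\theta\nu_i^\pm.$$

Here $\delta_0$ is the point mass at the zero field. We use the plus sign under the null and the minus sign under the alternative.

Let $q_i^0$ and $q_i^1$ be the resulting densities of $X_i$ with respect to $P$. Then $q_i^0\ge1/2$ for large $n$. The first two $\theta$-derivatives of the likelihood are bounded in $L^2(P)$, uniformly over admissible $h$. Therefore

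$$q_i^1-q_i^0=\theta\Big(S_i-\int(Z(h)-1)\,\nu_i(dh)\Big)+O(\theta^2n^{1/8})\qquad\text{in }L^2(P).$$

The $\chi^2$-divergence between the two joint laws is consequently at most

$$\exp\big\{Cn\theta^2\big(\lambda^{-2+2\gamma}+\theta^2n^{1/4}\big)\big\}-1\longrightarrow0.\tag{6.4}$$

Hence $\mathcal R_n(\theta)\to1$. Finally, $\lambda\asymp\log\log n$ when $d=4$, and $\lambda$ is of the order of a positive power of $\log n$ when $d\ge5$. Since $\gamma$ is arbitrary, we have proved the following.

**Theorem 10.** *Let $d\ge4$, and assume (H2) and (H4).*

*(i) For every $n$, a test whose rejection probability at $\xi=0$ equals $\alpha$ for all $\mathbf b\in\mathfrak B^n$ has power exactly $\alpha$ at every $(\xi,\mathbf b)$.*

*(ii) Assume also (H5). If $d=4$, then $\mathcal R_n(n^{-1/2}(\log\log n)^a)\to1$ for every $a<1$. If $d\ge5$, then $\mathcal R_n(n^{-1/2}(\log n)^c)\to1$ for some $c>0$.*

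*Together with Theorem 5, this establishes (1.2) under (H1)–(H5).*

All five conditions hold, for example, when $p=1$, $g_i(t)=\sin2\pi t$ and $\mathfrak B=\{b:\|b\|_{\rm an}\le2,\ |b(0)|\ge1/2\}$.

## 7 Consistency of the Bayesian posterior

Give prior probability $1/2$ to each hypothesis. Under the null, place any prior on $\mathfrak B^n$. Under the alternative, place any prior on $\{\rho\le|\xi|\le R\}\times\mathfrak B^n$. This includes all random effects distributions on $\mathfrak B$, and it allows dependence between subjects.

Let $m_0$ and $m_1$ be the marginal densities of the data. Under either marginal, the expected posterior probability of the wrong hypothesis is

$$\int\frac{m_0m_1}{m_0+m_1}\le\int\min(m_0,m_1)\le\mathcal R_n(\rho).$$

For the priors of Section 6.6, on the other hand, (6.4) gives $\int|m_1-m_0|\to0$. Put $a_n=1$ for $d\le3$, and define $a_n$ as in Theorem 5 otherwise. Theorems 4, 5 and 10 now yield the following.

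**Theorem 11.** *(i) Assume (H1) and (H2), and also (H3) if $d\ge4$. Let $\rho=\rho(n)$ satisfy $\sqrt n\,\rho/a_n\to\infty$. Then, for every sequence of such priors, the posterior probability of each hypothesis tends to one in probability under its own marginal law.*

*(ii) Under the conditions of Theorem 10(ii), and at the separations stated there, there are priors for which the Bayes factor $m_1/m_0$ tends to one in probability under both marginal laws.*

## 8 Summary and conclusion

Inference in model (1.1) has relied on a drift that the subjects share up to finitely many parameters. We have shown that, with unit diffusion and under (H1) and (H2), this assumption is unnecessary for detecting covariate effects when $d\le3$. The parametric rate survives, and the test is exact in finite samples. Under (H1)–(H5), exactness and the parametric rate both fail from dimension four onwards. In dimension four the rate worsens by the factor $(\log\log n)^{1+o(1)}$.

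Several questions remain open. We have not removed the $o(1)$ in dimension four, nor found the exponent of $\log n$ for $d\ge5$. Our upper bounds for $d\ge4$ require analytic drifts. The results concern continuous observation and the detection of an effect, and they do not give the rate for estimating a non-zero $\xi$.
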